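# Upper sign-continuity and the variational reformulation of equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider quasimonotone bifunctions on an open convex set which vanish on the diagonal and are lower semicontinuous and semistrictly quasiconvex in the second argument. In $\mathbb R^n$, we prove that upper sign-continuity makes the equilibrium problem a variational inequality, for all closed convex feasible sets at once, outside countably many ruled convex hypersurfaces and a set of zero $(n-1)$-dimensional measure. This description is sharp up to such null sets. Without upper sign-continuity, the reformulation can fail at all points but one. In Hilbert space it can fail on a residual set even with upper sign-continuity.

## 1 Introduction

Let $\Omega$ be a nonempty open convex subset of a real Banach space $X$, let $f:\Omega\times\Omega\to\mathbb R$, and let $K\subseteq\Omega$ be closed and convex. The equilibrium problem is:

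$$\text{find } x\in K \text{ with } f(x,y)\ge 0\quad\forall y\in K.$$

For an operator $T:\Omega\to2^{X^*}$, the Stampacchia variational inequality is:

$$\text{find } x\in K \text{ and } x^*\in T(x) \text{ with } \langle x^*,y-x\rangle\ge0\quad\forall y\in K.$$

We write $EP(f,K)$ and $S(T,K)$ for the corresponding sets of points $x$.

For convex $f(x,\cdot)$, the first problem is reduced to the second by the diagonal subdifferential. This operator was studied by Iusem [14] in the monotone case and by Castellani and Giuli [11] in the pseudomonotone case; see also [3]. For continuous semistrictly quasiconvex functions one uses normal cones to sublevel sets, as in [2, 6].

Aussel, Cotrina and Iusem [1] consider quasimonotone bifunctions which vanish on the diagonal and are only *lower* semicontinuous and semistrictly quasiconvex in the second argument. They prove existence of solutions on compact convex sets under E-upper sign-continuity. This condition derives from [13, 7] and is called the upper sign property in [10]. Separately, they state a reformulation by normal cones [1, Proposition 4.3], with no sign-continuity assumption. That statement does not hold in this generality (Example 3.1), and no other choice of a single operator works for all feasible sets.

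This leads to a question which seems not to have been considered: at which points is such an equilibrium problem a variational inequality? Let $\Sigma(f)$ be the set of points $x$ at which no value $T(x)$ gives the equivalence $x\in EP(f,K)\Leftrightarrow x\in S(T,K)$ for every $K$. Let $\mathcal H^{n-1}$ denote Hausdorff measure. For the above class of bifunctions, and $n\ge2$, we prove the following.

- If $X=\mathbb R^n$ and $f$ is E-upper sign-continuous, then, up to an $\mathcal H^{n-1}$-null set, $\Sigma(f)$ consists of non-extreme boundary points of countably many compact convex sets (Theorem 4.1). All such points can occur (Proposition 3.1). Without E-upper sign-continuity, $\Sigma(f)$ can be $\mathbb R^n\setminus\{0\}$.
- If $X=\mathbb R^n$, then outside the closure of $EP(f,\Omega)$ and a countably $(n-1)$-rectifiable set, E-upper sign-continuity at $x$ is *equivalent* to $x\notin\Sigma(f)$ (Theorem 4.2).
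- On a ball of a separable Hilbert space, $\Sigma(f)$ can be residual although $f$ is E-upper sign-continuous (Theorem 5.1). Still, in every separable Banach space, E-upper sign-continuity gives an exact reformulation for most translates of a feasible set with nonempty interior (Proposition 5.1).

Thus, in finite dimension, a condition introduced to obtain existence of solutions also governs the reformulation. The proof reduces the question to the geometry of segments on convex surfaces, which we treat by the method of Ewald, Larman and Rogers [12].

## 2 Preliminaries

A function $h$ on a convex set is *semistrictly quasiconvex* if it is quasiconvex and $h(a)<h(b)$ implies $h<h(b)$ on $[a,b[$. Put $x_t=(1-t)x+ty$. The bifunction $f$ is called

- *quasimonotone* if $f(x,y)>0\Rightarrow f(y,x)\le0$;
- *pseudomonotone* if $f(x,y)\ge0\Rightarrow f(y,x)\le0$;
- *monotone* if $f(x,y)+f(y,x)\le0$;
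- *E-upper sign-continuous at $x$* if, for every $y\in\Omega$,
$$\big(f(x_t,x)\le0\ \ \forall t\in\,]0,1[\,\big)\Rightarrow f(x,y)\ge0 .$$

When no point is specified, a property is required at all points. We use the assumptions of [1]:

$P_1^*$: $f(x,x)=0$ for every $x\in\Omega$.

$P_2^*$: for every $x\in\Omega$, the function $f(x,\cdot)$ is lower semicontinuous and semistrictly quasiconvex.

Let $Z=EP(f,\Omega)$ be the set of unconstrained solutions, and define

$$L(x)=\{y\in\Omega: f(x,y)\le0\},\qquad A(x)=\{\lambda(y-x):\lambda>0,\ f(x,y)<0\},$$

$$N(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\ \ \forall y\in L(x)\}.$$

Under $P_2^*$,

$$f(x,y)<0,\quad f(x,w)\le0\quad\Longrightarrow\quad f(x,z)<0\ \ \forall z\in[y,w[ . \tag{1}$$

Hence, under $P_1^*$ and $P_2^*$, for $x\notin Z$ the set $A(x)$ is a nonempty convex cone not containing $0$, and $N(x)$ is its polar. In finite dimension, $N(x)$ then contains a unit vector.

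Let $\mathbb S$ and $\mathbb B$ be the unit sphere and the closed unit ball of $X^*$. Put

$$D_0(x)=\begin{cases}N(x)\cap\mathbb S&\text{if }x\notin Z,\\ \mathbb B&\text{if }x\in Z,\end{cases}\qquad D(x)=\operatorname{conv}D_0(x).$$

This is the operator $D$ of [1], except that we take sublevel sets in $\Omega$ rather than in $K$, so that $D$ is independent of the feasible set. Hilbert spaces are identified with their duals.

For a compact convex set $C\subseteq\mathbb R^n$, we denote by $F(C,u)$ the set of maximizers of $\langle u,\cdot\rangle$ on $C$. We call

$$\mathcal R(C)=\operatorname{bd}C\setminus\operatorname{ext}C$$

a *ruled set*. It is the union of the nondegenerate open segments lying in the boundary of $C$. Lebesgue measure in $\mathbb R^k$ is denoted by $\mathcal L^k$. A subset of $\mathbb R^n$ is *countably $(n-1)$-rectifiable* if it is covered by countably many Lipschitz hypersurfaces and an $\mathcal H^{n-1}$-null set.

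## 3 Variational points of a bifunction

**Definition 3.1.** *The bifunction $f$ is variational at $x\in\Omega$ if there is a set $T(x)\subseteq X^*$ such that, for every closed convex $K$ with $x\in K\subseteq\Omega$,*

$$x\in EP(f,K)\iff \exists\,x^*\in T(x):\ \langle x^*,y-x\rangle\ge0\ \ \forall y\in K.$$

*We denote by $\Sigma(f)$ the set of points at which $f$ is not variational.*

We call $y$ a *tangent descent point* for $x$ if $f(x,y)<0$ and $\langle u,y-x\rangle=0$ for some $u\in N(x)\cap\mathbb S$.

**Lemma 3.1.** *Assume $P_1^*$ and $P_2^*$, and let $x\in\Omega$.*

*i) If $A(x)$ is open, then $f$ is variational at $x$, with $T(x)=D(x)$.*

*ii) If $X$ is a Hilbert space and $x$ has a tangent descent point, then $x\in\Sigma(f)$.*

*iii) If $X=\mathbb R^n$, the following are equivalent: $x\in\Sigma(f)$; $A(x)$ is not open; $x$ has a tangent descent point.*

Proof: *i)* The case $x\in Z$ is trivial, so let $x\notin Z$. Every nonzero element of $N(x)$ is strictly negative on the open set $A(x)$, and hence so is every element of $D(x)$. Thus $x\in S(D,K)$ implies $x\in EP(f,K)$. Conversely, if $x\in EP(f,K)$, then $K-x$ misses $A(x)$ by (1). Separation gives a unit functional which is nonpositive on $A(x)$ and nonnegative on $K-x$.

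*ii)* Let $y,u$ be as in the definition, and suppose that a suitable $T(x)$ exists. Let $K\subseteq\Omega$ be a closed ball with center $x+\rho u$ and radius $\rho>0$. Then $K\cap L(x)=\{x\}$, so $x\in EP(f,K)$. Therefore $T(x)$ contains a nonnegative multiple of $u$. This forces $x\in EP(f,[x,y])$, which is false.

*iii)* If $d\in A(x)\setminus\operatorname{int}A(x)$, some unit vector $u$ supports $A(x)$ at $d$. Since $A(x)$ is a cone, $\langle u,d\rangle=0$ and $u\in N(x)$. So $x$ has a tangent descent point. Now use *i)* and *ii)*. □

Part *i)* is the standard separation argument of quasiconvex programming. It gives $\Sigma(f)=\emptyset$ when all the functions $f(x,\cdot)$ are also continuous. Our examples rely on the following construction.

**Lemma 3.2.** *Let $E\subseteq X$ be nonempty, closed and convex, and let $h:E\to\,]-\infty,0]$ be convex and lower semicontinuous. The function $\varphi$ equal to $h$ on $E$ and to $\operatorname{dist}(\cdot,E)$ elsewhere is lower semicontinuous and semistrictly quasiconvex.*

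Proof: The sublevel sets of $\varphi$ are closed and convex. Let $\varphi(a)<\varphi(b)$ and $z\in[a,b[$. If $b\in E$, then $a\in E$, and convexity of $h$ gives $\varphi(z)<\varphi(b)$. If $b\notin E$, then $\operatorname{dist}(a,E)<\operatorname{dist}(b,E)$, so $\varphi(z)\le\operatorname{dist}(z,E)<\varphi(b)$. □

For $z\in E$, let $\Theta_{E,z}$ be the function obtained in this way from $h(w)=\inf\{\lambda>0:w\in z+\lambda(E-z)\}-1$. Then

$$\{\Theta_{E,z}\le0\}=E,\qquad\{\Theta_{E,z}<0\}=\{\theta z+(1-\theta)w:w\in E,\ 0<\theta<1\}. \tag{2}$$

**Proposition 3.1.** *For every nonempty compact convex $C\subseteq\mathbb R^n$, there are monotone E-upper sign-continuous bifunctions $f_0,\dots,f_n$ on $\mathbb R^n$, satisfying $P_1^*$ and $P_2^*$, such that $\mathcal R(C)\subseteq\bigcup_i\Sigma(f_i)$.*

Proof: Take affinely independent points $c_0,\dots,c_n$. Apply Lemma 3.2 with $E=C$ and $h=\|\cdot-c_i\|^2-m$, where $m$ is large. Call the resulting function $\varphi_i$, and put $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$. If $f_i(x,y)<0$, then $\varphi_i(x_t)<\varphi_i(x)$, that is, $f_i(x_t,x)>0$, for all $t\in\,]0,1[$. So $f_i$ has the stated properties.

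Let $x\in\mathcal R(C)$. Choose $d\ne0$ with $x\pm d\in C$, and a unit outer normal $u$ of $C$ at $x$. Then $\langle u,d\rangle=0$. For some $i$ we have $\langle x-c_i,d\rangle\neq0$, so $f_i(x,x+sd)<0$ for some small $s\in\mathbb R$. For this bifunction $L(x)\subseteq C$, whence $u\in N(x)$. Lemma 3.1 gives $x\in\Sigma(f_i)$. □

**Example 3.1.** *In this construction take $C=[-1,1]^2$, $c_0=0$ and $f=f_0$. Let $K=[0,1]\times[1,2]$ and $x=(1/2,1)$. The vector $(0,1)$ belongs to $D(x)$, so $x\in S(D,K)$. However, $f(x,(0,1))=-1/4$, so $x\notin EP(f,K)$.*

Taking sublevel sets in $K$ only enlarges $D(x)$, so this contradicts [1, Proposition 4.3] as stated. The next two examples show that $\Sigma(f)$ can be very large when either E-upper sign-continuity or quasimonotonicity is missing. In both, $\Omega=\mathbb R^n$ and $n\ge2$.

**Example 3.2.** *For $x\ne0$, choose a nonzero vector $d(x)\perp x$, and put*

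$$E_x=\operatorname{conv}\big(\|x\|\mathbb B\cup\{x+d(x)\}\big),\qquad f(x,\cdot)=\Theta_{E_x,\,x+d(x)}.$$

*Put $f(0,y)=\|y\|$. Then $f$ is pseudomonotone, satisfies $P_1^*$ and $P_2^*$, and $\Sigma(f)=\mathbb R^n\setminus\{0\}$.*

Indeed, $F(E_x,x)=[x,x+d(x)]$. By (2), $f(x,x)=0$ and $x+d(x)$ is a tangent descent point for $x$. Moreover, $f(x,y)\ge0$ implies $\|y\|\ge\|x\|$, and hence $f(y,x)\le0$.

**Example 3.3.** *Fix $e\neq0$ and put $f(x,\cdot)=\Theta_{[x,x+e],\,x+e}$. If $f(x,y)<0$, then $y\in\,]x,x+e]$, so $f(x_t,x)>0$ for $0<t<1$. Thus $f$ is E-upper sign-continuous and satisfies $P_1^*$ and $P_2^*$. Since $x+e$ is always a tangent descent point for $x$, we have $\Sigma(f)=\mathbb R^n$.*

## 4 Reformulation in finite dimension

We first attach countably many convex sets to $f$. This step only requires $X$ to be separable. Fix a countable base $\mathcal V$ of the topology of $\Omega$ consisting of open balls, and put

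$$C_V=\overline{\operatorname{conv}}\,\{z\in\Omega:\ \|z\|\le1/\operatorname{diam}V,\ \ f(z,w)>0\ \ \forall w\in V\},\qquad C(x)=\bigcup_{x\in V\in\mathcal V}C_V .$$

The next lemma combines lower semicontinuity and quasimonotonicity in the manner of the existence proofs in [5, 1].

**Lemma 4.1.** *Let $X$ be separable, and let $f$ be quasimonotone and satisfy $P_1^*$ and $P_2^*$.*

*i) $C(x)$ is a convex subset of $\overline{L(x)}$.*

*ii) If $f$ is E-upper sign-continuous at $x$ and $f(x,y)<0$, then $]x,y']\subseteq C(x)$ for some $y'\in\,]x,y[$.*

Proof: *i)* If $x\in V$, every point $z$ in the definition of $C_V$ satisfies $f(z,x)>0$, and so lies in the convex set $L(x)$. Also, $V'\subseteq V$ implies $C_V\subseteq C_{V'}$. Thus $C(x)$ is a directed union of convex sets.

*ii)* By (1), $f(x,x_t)<0$ for all $t\in\,]0,1]$. E-upper sign-continuity, applied to $x$ and $x_t$, gives arbitrarily small $s>0$ with $f(x_s,x)>0$. By lower semicontinuity, each such $x_s$ belongs to $C(x)$. We conclude by *i)*. □

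In the rest of this section, $X=\mathbb R^n$ with $n\ge2$.

When $y$ is a tangent descent point, Lemma 4.1 places $x$ in the affine hull of a nontrivial face of some $C_V$, but possibly outside $C_V$. The union of these affine hulls is known to have $\sigma$-finite $\mathcal H^{n-1}$-measure [12, 15]. We need a finer estimate, of Fubini type. For points in the faces themselves, results of this kind are due to Larman [16] and to Caravenna and Daneri [9]. Our proof packs Macbeath regions, as in [12, 8].

**Lemma 4.2.** *Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex, let $\pi:\mathbb R^n\to\mathbb R^k$ be affine with $k\geq1$, and let $\Delta\subseteq\mathbb S$. For each $u\in\Delta$, let $\psi_u:\mathbb R^k\to\mathbb R^n$ be an affine map such that*

$$\pi\circ\psi_u=\mathrm{id},\qquad\psi_u([-1,1]^k)\subseteq F(C,u). \tag{3}$$

*For $G\subseteq\mathbb S\times\mathbb R^k$, put $\Psi(G)=\{\psi_u(t):(u,t)\in G,\ u\in\Delta\}$. Then $\Psi(\mathbb S\times\mathbb R^k)$ is meager. If $G$ is Borel and all its sections $\{t:(u,t)\in G\}$ are $\mathcal L^k$-null, then $\mathcal H^{n-1}(\Psi(G))=0$.*

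Proof: Fix an integer $R\ge1$. The letter $c$ denotes constants depending only on $n$ and $R$.

For $y\notin C$, let $\nu(y)$ be the unit vector pointing to $y$ from its nearest point in $C$. By the local Steiner formula [19, Section 4.2], there are finite Borel measures $\mu_1,\dots,\mu_n$ on $\mathbb S$ such that

$$\mathcal L^n\{y:0<\operatorname{dist}(y,C)\le\rho,\ \nu(y)\in\omega\}=\sum_{j=1}^n\rho^j\mu_j(\omega)$$

for all $\rho>0$ and all Borel sets $\omega\subseteq\mathbb S$. With $\mu=\sum_j\mu_j$ and $0<\varepsilon\le1/2$, it follows that

$$\mathcal L^n\{y:|\operatorname{dist}(y,C)-1|\le\varepsilon,\ \nu(y)\in\omega\}\le c\,\varepsilon\,\mu(\omega). \tag{4}$$

*Step 1: Macbeath regions.* Let $M=C+(1+\varepsilon)\mathbb B$. For $y\in M$, let $M(y)=(M-y)\cap(y-M)$. This is a symmetric compact convex set, and

$$M(\lambda y+(1-\lambda)y')\supseteq\lambda M(y)\qquad(y,y'\in M,\ 0\le\lambda\le1). \tag{5}$$

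For $u\in\Delta$, put $a_u=\psi_u(0)$, $p_u=a_u+u$ and $M_u=M(p_u)$. By (3),

$$\varepsilon\mathbb B\subseteq M_u,\qquad\psi_u(t)-a_u\in\|t\|_\infty M_u. \tag{6}$$

If $y\in p_u+M_u$, then both $y$ and $2p_u-y$ lie in $M$. Hence $\operatorname{dist}(y,C)\le1+\varepsilon$ and $\langle u,y\rangle\ge\max_C\langle u,\cdot\rangle+1-\varepsilon$. The latter gives $\operatorname{dist}(y,C)\langle u,\nu(y)\rangle\ge1-\varepsilon$. Therefore

$$|\operatorname{dist}(y,C)-1|\le\varepsilon,\qquad\|\nu(y)-u\|\le2\sqrt\varepsilon\qquad(y\in p_u+M_u). \tag{7}$$

Suppose that $p_u+\frac12M_u$ and $p_v+\frac12M_v$ meet, say at $y=p_u+b'/2=p_v+b/2$, where $b'\in M_u$ and $b\in M_v$. Since

$$y=\tfrac12p_u+\tfrac12(p_u+b'),\qquad p_v=\tfrac23y+\tfrac13(p_v-b),$$

two applications of (5) give $M_u\subseteq3M_v$. Consequently $p_u-p_v\in2M_v$. For $w=a_u-a_v$, we have $p_v+w=a_u+v\in M$, and

$$p_v-\tfrac13w=\tfrac13(a_v+u)+\tfrac23\big(p_v-\tfrac12(p_u-p_v)\big)\in M.$$

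Thus $w\in3M_v$. Together with (6), this yields

$$\psi_u([-R,R]^k)\subseteq a_v+(3+3R)M_v. \tag{8}$$

*Step 2: product sets.* Let $\omega\subseteq\mathbb S$ be compact, let $Q\subseteq[-R,R]^k$ be a coordinate cube of side $\delta\le1$, and put $P=\Psi(\omega\times Q)$. Choose a maximal family $v_1,\dots,v_m\in\omega\cap\Delta$ such that the sets $p_{v_j}+\frac12M_{v_j}$ are pairwise disjoint. Such a family is finite by (6). By (8), $P$ is the union of the sets

$$P_j=P\cap\big(a_{v_j}+(3+3R)M_{v_j}\big).$$

Let $O_j$ be the open $\varepsilon$-neighborhood of $P_j$. If $\varepsilon$ is small in terms of $\delta$ and $\pi$, then $\pi(O_j)$ lies in a coordinate cube of side less than $2\delta$. Consider the translates

$$O_j+\psi_{v_j}(2\delta s)-a_{v_j},\qquad s\in\mathbb Z^k\cap[0,1/\delta]^k.$$

There are at least $\delta^{-k}$ of them. They are pairwise disjoint, because their images under $\pi$ are the sets $\pi(O_j)+2\delta s$. By (6), they all lie in $a_{v_j}+(6+3R)M_{v_j}$. Hence

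$$\mathcal L^n(O_j)\le c\,\delta^k\,\mathcal L^n(\tfrac12M_{v_j}).$$

Let $\omega_\varepsilon$ be the closed $2\sqrt\varepsilon$-neighborhood of $\omega$ in $\mathbb S$. Summing over $j$ and using (4) and (7), we get

$$\mathcal L^n\{y:\operatorname{dist}(y,P)<\varepsilon\}\le c\,\varepsilon\,\delta^k\mu(\omega_\varepsilon). \tag{9}$$

In particular $\mathcal L^n(\overline P)=0$, so $P$ is nowhere dense. Taking $\omega=\mathbb S$ and varying $Q$ and $R$ proves the first assertion.

By (9), a maximal $2\varepsilon$-separated subset of $P$ has at most $c\,\varepsilon^{1-n}\delta^k\mu(\omega_\varepsilon)$ points. The balls of radius $2\varepsilon$ around these points cover $P$. Letting $\varepsilon\to0$, we obtain

$$\mathcal H^{n-1}(\Psi(\omega\times Q))\le c\,\mu(\omega)\,\mathcal L^k(Q). \tag{10}$$

*Step 3: null sets.* Since $\mathcal H^{n-1}$ is a regular outer measure, (10) extends to $\sigma$-compact sets $\omega$. Every relatively open set $O\subseteq\mathbb S\times\,]-R,R[^k$ is a countable disjoint union of products $\omega\times Q$, where $Q$ is a half-open dyadic cube of side at most $1$ and $\omega$ is the trace on $\mathbb S$ of a half-open dyadic cube. Therefore

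$$\mathcal H^{n-1}(\Psi(O))\le c\,(\mu\otimes\mathcal L^k)(O).$$

By Fubini's theorem, $(\mu\otimes\mathcal L^k)(G)=0$. Outer regularity now shows that $\Psi\big(G\cap(\mathbb S\times\,]-R,R[^k)\big)$ is $\mathcal H^{n-1}$-null. As $R$ is arbitrary, the proof is complete. □

We can now prove the main result.

**Theorem 4.1.** *Let $X=\mathbb R^n$, and let $f$ be quasimonotone and satisfy $P_1^*$ and $P_2^*$. Let $\Sigma'$ be the set of points of $\Sigma(f)$ at which $f$ is E-upper sign-continuous. Then $\Sigma'$ is meager, and*

$$\mathcal H^{n-1}\Big(\Sigma'\setminus\bigcup_{V\in\mathcal V}\mathcal R(C_V)\Big)=0.$$

*If $n=2$, then $\Sigma'$ is contained in countably many straight lines.*

Proof: Put $W=\bigcup_V\mathcal R(C_V)$. This set is $\sigma$-compact, because the midpoints of the segments of length at least $1/j$ in a compact convex set form a compact set.

Consider the countably many triples $(V,k,\pi)$ such that $C_V\ne\emptyset$, $1\le k\le n-1$, and $\pi:\mathbb R^n\to\mathbb R^k$ is affine with rational coefficients. For each triple, the pairs $(u,\psi)$ which satisfy (3) with $C=C_V$ form a compact set. Let $\Delta$ be the set of those $u\in\mathbb S$ which admit exactly one such $\psi$, denoted by $\psi_u$. The vectors admitting at least one map form a compact set, and those admitting at least two form a $\sigma$-compact set. Hence $\Delta$ is Borel. By compactness, $u\mapsto\psi_u$ is continuous on $\Delta$.

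For $u\in\Delta$, put $Y_u=\{t\in\mathbb R^k:\psi_u(t)\notin W\}$, and define

$$G=\Big\{(u,t):u\in\Delta,\ t\in Y_u,\ \liminf_{j\to\infty}\frac{\mathcal L^k(Y_u\cap B(t,1/j))}{\mathcal L^k(B(t,1/j))}<1\Big\}.$$

The quotients are Borel functions of $(u,t)$ by Fubini's theorem, so $G$ is Borel. Its sections are null by Lebesgue's density theorem. By Lemma 4.2, $\Psi(\mathbb S\times\mathbb R^k)$ is meager and $\Psi(G)$ is $\mathcal H^{n-1}$-null. It remains to show that every $x\in\Sigma'$ lies, for some triple, in the first of these sets, and also in the second if $x\notin W$.

By Lemma 3.1, $x$ has a tangent descent point $y$, with an associated vector $u\in N(x)\cap\mathbb S$. Put

$$H=x+u^\perp,\qquad\Phi=C(x)\cap H.$$

By Lemma 4.1, $\langle u,\cdot-x\rangle\le0$ on $C(x)$, and $\Phi$ is a convex set containing a segment $]x,y']$. Hence $x\in\overline\Phi$, and $k=\dim\Phi$ lies between $1$ and $n-1$.

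Some coordinate projection maps $\operatorname{aff}\Phi$ bijectively onto $\mathbb R^k$. Composing it with a rational translation and dilation, we obtain a map $\pi$ with $[-1,1]^k\subseteq\pi(\Phi)$. Let $\psi:\mathbb R^k\to\operatorname{aff}\Phi$ be the inverse of $\pi|_{\operatorname{aff}\Phi}$. The union defining $C(x)$ is directed, so the vertices of $\psi([-1,1]^k)$ lie in a single $C_V$ with $x\in V$. Consequently

$$\psi([-1,1]^k)\subseteq C_V\cap H=F(C_V,u)\subseteq\Phi.$$

Any map satisfying (3) for this $u$ takes its values in $\operatorname{aff}\Phi$, and therefore equals $\psi$. Thus, for the triple $(V,k,\pi)$, we have $u\in\Delta$ and $x=\psi_u(t)$ with $t=\pi(x)$.

Next, the relative interior $\operatorname{ri}\Phi$ is contained in $W$. Indeed, each of its points is the midpoint of a nondegenerate segment of $\Phi$. That segment lies in some $C_{V'}$ with $x\in V'$, and $H$ supports $C_{V'}$.

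So the nonempty open convex set $\pi(\operatorname{ri}\Phi)$ misses $Y_u$. Its closure contains $t$, and therefore it has positive lower density at $t$. If $x\notin W$, it follows that $(u,t)\in G$, as required.

Finally, if $n=2$, then $x$ lies on the line spanned by an edge of $C_V$. A planar compact convex set has at most countably many edges. □

Together with Proposition 3.1, this determines the exceptional sets up to null sets.

**Corollary 4.1.1.** *For a set $E\subseteq\mathbb R^n$, the following are equivalent.*

*i) Up to an $\mathcal H^{n-1}$-null set, $E$ is covered by countably many ruled sets.*

*ii) Up to an $\mathcal H^{n-1}$-null set, $E$ is covered by countably many sets $\Sigma(f)$, where each $f$ is quasimonotone, E-upper sign-continuous, and satisfies $P_1^*$ and $P_2^*$.*

We turn to the converse of Theorem 4.1. Let $\Gamma$ be the closure in $\Omega\times\mathbb S$ of the set $\{(x,u):u\in N(x)\cap\mathbb S\}$. Let $J$ be the set of points $x$ whose section $\Gamma(x)$ has at least two elements. The next lemma adapts the classical cone argument for monotone operators [20]. For single-directionality of quasimonotone operators, see [17, 4].

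**Lemma 4.3.** *If $X=\mathbb R^n$ and $f$ is quasimonotone, then $J$ is covered by countably many Lipschitz hypersurfaces.*

Proof: For all $x,x'$, either $x'\in L(x)$ or $x\in L(x')$. Passing to the closure, we see that no pairs $(x,u),(x',u')\in\Gamma$ satisfy

$$\langle u,x'-x\rangle>0\quad\text{and}\quad\langle u',x-x'\rangle>0. \tag{11}$$

For $e$ in a countable dense subset of $\mathbb S$ and integers $m\ge1$, let $J_{e,m}$ be the set of points $x$ admitting $u_1,u_2\in\Gamma(x)$ with $\langle u_1,e\rangle>1/m$ and $\langle u_2,e\rangle<-1/m$. These sets cover $J$, as one sees by taking $e$ close to the direction of $u_1-u_2$.

For distinct $x,x'\in J_{e,m}$, the vector $(x'-x)/\|x'-x\|$ is at distance at least $1/m$ from $e$, since otherwise (11) would occur. By symmetry the same holds for $-e$. Thus $J_{e,m}$ lies in the graph of a Lipschitz function on $e^\perp$. □

**Theorem 4.2.** *Let $X=\mathbb R^n$, and let $f$ be quasimonotone and satisfy $P_1^*$ and $P_2^*$. There is a meager, countably $(n-1)$-rectifiable set $E$ with the following properties.*

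*i) At each $x\in\Omega\setminus(\overline Z\cup E)$, the bifunction $f$ is variational if and only if it is E-upper sign-continuous.*

*ii) If $f$ is E-upper sign-continuous on $\Omega$, there is a single-valued map $T:\Omega\to\mathbb R^n$, with $(x,y)\mapsto\langle T(x),y-x\rangle$ quasimonotone, such that*

$$EP(f,K)\setminus E=S(T,K)\setminus E\quad\text{for every closed convex }K\subseteq\Omega.$$

Proof: Take $E=\Sigma'\cup J$. It is meager and countably $(n-1)$-rectifiable by Theorem 4.1 and Lemma 4.3.

*i)* One implication holds by the definition of $\Sigma'$. For the other, let $f$ be variational but not E-upper sign-continuous at $x\notin\overline Z$. Choose $y$ with $f(x,y)<0$ and $f(x_t,x)\le0$ for all $t\in\,]0,1[$.

For small $t$ we have $x_t\notin Z$, so there is $u_t\in N(x_t)\cap\mathbb S$. Since $x\in L(x_t)$, we get $\langle u_t,y-x\rangle\ge0$. A cluster point $u'$ of $u_t$ as $t\to0$ belongs to $\Gamma(x)$ and satisfies $\langle u',y-x\rangle\ge0$. On the other hand, $A(x)$ is open by Lemma 3.1, so a vector $u\in N(x)\cap\mathbb S$ satisfies $\langle u,y-x\rangle<0$. Hence $u\neq u'$ and $x\in J$.

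*ii)* Put $T=0$ on $Z$, and choose $T(x)\in N(x)\cap\mathbb S$ elsewhere. Quasimonotonicity holds because (11) is impossible. Points of $Z\cap K$ solve both problems. If $x\notin Z\cup E$, then $A(x)$ is open and $D(x)=\{T(x)\}$, so Lemma 3.1 *i)* applies. □

The set $\overline Z$ cannot be omitted from *i)*.

**Example 4.1.** *Let $\Omega=\,]0,1[^2$. By a theorem of Nikodym [18], there is a set $P\subseteq\Omega$ of measure $1$ such that each $x\in P$ lies on a line $\ell_x$ meeting $P$ only at $x$. The bifunction $f(x,y)=\mathbf 1_P(x)(y_2-x_2)$ is quasimonotone, satisfies $P_1^*$ and $P_2^*$, and is variational everywhere. It fails to be E-upper sign-continuous at almost every point.*

Indeed, by Fubini's theorem, $\ell_x$ is not horizontal for almost every $x\in P$. For such $x$, take $y\in\ell_x\cap\Omega$ below $x$. Then $f(x,y)<0$, while $f(x_t,x)=0$ for all $t\in\,]0,1[$.

## 5 The infinite dimensional case

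Even the category statement of Theorem 4.1 fails in Hilbert space.

**Theorem 5.1.** *There are an open ball $\Omega$ in the Hilbert space $X=L^2[0,1]\times\mathbb R$ and a quasimonotone E-upper sign-continuous bifunction $f$ on $\Omega$, satisfying $P_1^*$ and $P_2^*$, such that $\Omega\setminus\Sigma(f)$ is meager.*

Proof: By induction over the rational intervals, choose pairwise disjoint compact nowhere dense sets $\Lambda_1,\Lambda_2,\ldots\subseteq[0,1]$ of positive measure, so that every nondegenerate subinterval contains one of them. Put $\eta=\sum_j j^{-1}\mathbf 1_{\Lambda_j}$. For $t\in[0,1]$ and $v\in L^2[0,1]$, define

$$g_t(v)=\int_0^t|v|+\int_t^1\max\{|v|,\eta\}.$$

This function is convex in $v$ and jointly continuous in $(t,v)$, and

$$g_{t'}(v)-g_t(v)=\int_{t'}^t(\eta-|v|)^+\qquad(t'<t). \tag{12}$$

So the epigraphs $E_t\subseteq X$ of the functions $g_t$ increase with $t$. The open set $\{(v,s):g_1(v)<s<g_0(v)\}$ contains $(0,\frac12\int\eta)$. Let $\Omega$ be an open ball inside it. For $x=(y,r)\in\Omega$, put

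$$\tau(x)=\min\{t:x\in E_t\}.$$

Then $0<\tau(x)<1$ and $g_{\tau(x)}(y)=r$.

Fix such an $x$ and write $t=\tau(x)$. Let $\sigma=\operatorname{sgn}(y)\mathbf 1_{[0,t]}$, with the convention $\operatorname{sgn}0=1$. Then

$$g_t(y+\theta\sigma)=r+\theta t\qquad(\theta\ge0). \tag{13}$$

Define a point of $E_t$ by

$$z(x)=\begin{cases}(y+\sigma,\ r+t)&\text{if }t\notin\bigcup_j\Lambda_j,\\ (y,\ r+1)&\text{otherwise,}\end{cases}$$

and let $f(x,\cdot)$ be the restriction of $\Theta_{E_t,z(x)}$ to $\Omega$. Lemma 3.2 gives $P_2^*$.

*Claim.* For $w=(v,s)\in E_t$ and $0<\theta<1$, the point $(v',s')=\theta z(x)+(1-\theta)w$ lies in $E_{t'}$ for some $t'<t$.

If $s'>g_t(v')$, this follows from continuity in $t$. That is always the case when $t\in\bigcup_j\Lambda_j$. Otherwise $t\notin\bigcup_j\Lambda_j$ and

$$g_t(v')=s'\ge\theta g_t(y+\sigma)+(1-\theta)g_t(v).$$

The convexity inequality for the integrand of $g_t$ is then an equality almost everywhere. In particular,

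$$|v'|=\theta|y+\sigma|+(1-\theta)|v|\ge\theta\quad\text{a.e. on }[0,t].$$

Only finitely many $j$ satisfy $1/j>\theta$, and the corresponding compact sets $\Lambda_j$ do not contain $t$. Hence $\eta\le\theta$ on some interval $[t',t]$ with $t'<t$. By (12), $g_{t'}(v')=g_t(v')$, which proves the claim.

By (2) and the claim, for all $x,w\in\Omega$,

$$f(x,w)\le0\iff\tau(w)\le\tau(x),\qquad f(x,w)<0\ \Longrightarrow\ \tau(w)<\tau(x).$$

These relations give $P_1^*$ and quasimonotonicity. If $f(x,w)<0$ and $w'\in\,]x,w[$, then $f(x,w')<0$ by (1). Hence $\tau(w')<\tau(x)$ and $f(w',x)>0$. So $f$ is E-upper sign-continuous.

Suppose that $t=\tau(x)\notin\bigcup_j\Lambda_j$. By (13), the segment $[x,z(x)]$ lies in the boundary of $E_t$. Separating it from the nonempty interior of $E_t$, we get a unit vector in $N(x)$ orthogonal to $z(x)-x$. The points of $]x,z(x)[\,\cap\,\Omega$ are therefore tangent descent points for $x$, and $x\in\Sigma(f)$ by Lemma 3.1 *ii)*.

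Thus $\Omega\setminus\Sigma(f)$ is covered by the sets

$$G_j=\{(y,g_t(y)):y\in L^2[0,1],\ t\in\Lambda_j\},$$

which are closed because $\Lambda_j$ is compact. It remains to see that they have empty interior.

For each nondegenerate rational interval $I\subseteq[0,1]$, the set $\{y:\int_I(\eta-|y|)^+>0\}$ is open. It is also dense, since we may change $y$ to zero on a subset of small positive measure of some $\Lambda_i\subseteq I$. By Baire's theorem and (12), the map $t\mapsto g_t(y)$ is strictly decreasing for a dense set of $y$. For such $y$, the section of $G_j$ over $y$ is the image of $\Lambda_j$ under a homeomorphism of intervals, so it has empty interior. Hence $G_j$ has empty interior. □

A reformulation survives in infinite dimension if one discards exceptional feasible sets instead of exceptional points.

**Proposition 5.1.** *Let $X$ be separable, and let $f$ be quasimonotone, E-upper sign-continuous, and satisfy $P_1^*$ and $P_2^*$.*

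*i) Let $K\subseteq X$ be closed and convex with nonempty interior. The vectors $v$ such that $K+v\subseteq\Omega$ and $EP(f,K+v)\ne S(D_0,K+v)$ lie on the boundaries of countably many open convex sets. In particular, they form a meager set.*

*ii) Let $g:X\to\mathbb R$ be convex and continuous, and put $K_r=\{g\le r\}$. Then $EP(f,K_r)=S(D_0,K_r)$ for all but countably many of the values $r$ with $K_r\subseteq\Omega$.*

Proof: Let $K'\subseteq\Omega$ be closed and convex with nonempty interior. Points of $Z\cap K'$ solve both problems. If $x\in EP(f,K')\setminus Z$, we separate $K'-x$ from $A(x)$ and obtain $x\in S(D_0,K')$.

Now let $x\in S(D_0,K')\setminus EP(f,K')$. There are $y\in K'$ with $f(x,y)<0$, and a unit functional $x^*\in N(x)$ which is nonnegative on $K'-x$. By Lemma 4.1, the segment $]x,y[$ meets some $C_V$ with $x\in V$, and $x^*$ is nonpositive on $C_V-x$. So the two solution sets can differ only if, for some $V\in\mathcal V$,

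$$K'\cap C_V\ne\emptyset\quad\text{and}\quad(\operatorname{int}K')\cap C_V=\emptyset. \tag{14}$$

For $K'=K+v$, condition (14) puts $v$ on the boundary of the open convex set $C_V-\operatorname{int}K$. For $K'=K_r$ with $r>\inf g$, it forces $r=\min_{C_V}g$. □

Here $D_0$ cannot be replaced by $D$. In the construction of Proposition 3.1, take for $C$ a nondegenerate segment in the plane, and let $x\in C\setminus Z$. Then $0\in D(x)$, so $x\in S(D,K)\setminus EP(f_0,K)$ whenever $x\in\operatorname{int}K$.
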